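# Lower Bounds for Least-Squares Separation and Hoffman's Inequality over All Descriptions of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** — The least-squares method of Golikov and Evtushenko separates two disjoint polytopes in $\mathbb R^n$ by a slab whose thickness depends on the inequalities describing them. We allow arbitrary weights and redundant inequalities, chosen before the relative position of the polytopes is known. For full-dimensional polytopes described without additional variables, the best worst-case ratio of distance to thickness lies between $(n+3)/4$ and $(n+1)/2$. If a polytope is separated from its reflection, with the reflected description, any bound on this ratio that is independent of the coefficients requires $2^n$ inequalities for some polytopes with $2n$ facets. For $m$ facets and fixed $n$, the best normalized Euclidean Hoffman constant over all descriptions has worst-case order $m^{\lfloor n/2\rfloor/2}$. The best exponent in a normalized local error bound valid for all polytopes in the unit ball is $4/(n+3)$.

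## 1. INTRODUCTION

In [1, Theorem 6], two disjoint polyhedra are separated by one unconstrained minimization in $\mathbb R^n$. The minimum residual of their joint system determines parallel separating hyperplanes that fill a slab of explicitly known thickness. Sections 5 and 6 of [1] use the same residual to estimate the distance to a polyhedron. Both results depend on how the polyhedra are written down. For equations, one can orthonormalize the rows, after which the residual equals the distance. We ask how much any rewriting can achieve for inequalities.

A description may have arbitrary weights and any finite number of redundant inequalities. It is chosen before the relative position of the polytopes is known, since otherwise the best separating hyperplanes could be written into it. All polytopes are full-dimensional, and the Euclidean metric is fixed.

In Section 3, we construct a polytope for which any two descriptions give, after a suitable translation, a slab thinner than the distance by a factor of almost $(n+3)/4$. In Section 4, we show that the factor $(n+1)/2+\varepsilon$ can always be attained. Thus the optimal order is $n$; the exact constant is left open.

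It is convenient to measure a single description by its *loss*, the worst factor that occurs when it is paired with its own reflection in a point. A loss of order $n$ is unavoidable even for some polytopes with at most $3n$ facets (Section 3). For $m$ facets and fixed $n$, any bound on the loss that depends only on $m$ and $n$ requires order $m^{\lfloor n/2\rfloor}$ inequalities. To manage with $O(m)$ inequalities, at least $n-3$ additional variables are necessary, and $n$ are sufficient (Section 5). Section 6 gives the sharp order of the best Hoffman constant for fixed $n$, and the sharp exponent of a local error bound that is uniform in $m$.

The separation method stems from Eremin's theorem [2] and was developed in [3, 4]. We know of no earlier estimate of its thickness over all descriptions. Hoffman's constant [5] has been characterized for a given matrix (see [6]). Related condition measures are optimized over diagonal scalings in [7], and an exponential lower bound for a natural family of matrices is proved in [8]. Those results keep the inequalities fixed up to scaling, whereas our lower bounds hold for every system with the same solution set.

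We use the polytopes with large shadows from [9, 10] and the approximation of the ball from [11]. The counting of spherical caps and the projection from an enclosing sphere come from polyhedral approximation theory [12–14]. Lemma 4 is an inequality of Berwald's type [15], and averaging over all supporting half-spaces is analogous to the universal barrier [16].

## 2. BASIC LEMMAS

Throughout, $n\ge2$, vector norms are Euclidean, $\|A\|$ is the spectral norm, and $B$ is the closed unit ball. A *polytope* is a bounded polyhedron with nonempty interior. Subscripts on constants indicate the parameters on which they depend.

A *description* of a polytope $X\subset\mathbb R^n$ is a finite system $Ax\le b$ with solution set $X$. An *extended description* is a system
$$Ax+Ey\le b,\qquad y\in\mathbb R^k,\quad b\in\mathbb R^N,$$
that is solvable in $y$ exactly when $x\in X$. The word "description" alone always means $k=0$. The residual is
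$$\operatorname{pen}(x)=\min_y\|(Ax+Ey-b)_+\|.$$
This is the distance from $Ax-b$ to the polyhedral cone $\operatorname{im}E-\mathbb R^N_+$. Hence the minimum is attained, the vector $z=(Ax+Ey-b)_+$ is the same for all minimizers, and $E^\top z=0$. The function $\operatorname{pen}$ is convex, and $\operatorname{pen}^2$ has the continuous gradient $2A^\top z$, which vanishes only on $X$.

For $x\notin X$, let $p$ be the projection of $x$ onto $X$, and put
$$D=\|x-p\|,\qquad u=(x-p)/D.$$
Define
$$\delta(x)=\frac{\|z\|^2}{\|A^\top z\|}=\frac{\operatorname{pen}(x)}{\|\nabla\operatorname{pen}(x)\|},\qquad \theta=\sup_{x\notin X}\frac{D}{\delta(x)}. \tag{1}$$
We call $\theta$ the *loss*. It does not change when the whole system is multiplied by a positive number. The half-space $\{x':z^\top(Ax'-b)\le0\}$ contains $X$ and lies at distance $\delta(x)$ from $x$, so $\theta\ge1$.

Let $X_1,X_2$ be disjoint polytopes with possibly extended descriptions, and let $x^*$ minimize $\operatorname{pen}_1^2+\operatorname{pen}_2^2$. At this point, $A_1^\top z_1=-A_2^\top z_2$. These vectors are nonzero, since otherwise $x^*\in X_1\cap X_2$. The two half-spaces therefore leave between them a slab of thickness
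$$d=\frac{\|z_1\|^2+\|z_2\|^2}{\|A_1^\top z_1\|}=\delta_1(x^*)+\delta_2(x^*). \tag{2}$$
For $k=0$, this is the slab of [1, Theorem 6].

**Lemma 1.** *We have $\operatorname{dist}(X_1,X_2)\le\max\{\theta_1,\theta_2\}\,d$. If $X_2=2x-X_1$ carries the reflected description of $X_1$, then the supremum of $\operatorname{dist}(X_1,X_2)/d$ over $x\notin X_1$ equals $\theta_1$.*

**Proof.** The first assertion follows from (2) and the triangle inequality. In the second case, the objective is convex and symmetric about $x$, so we may take $x^*=x$. Then $d=2\delta_1(x)$ and $\operatorname{dist}(X_1,X_2)=2\operatorname{dist}(x,X_1)$. □

A small loss prevents the residual from decaying quickly near the polytope. Put $\Lambda=5e^{3\pi}$.

**Lemma 2.** *Let an extended description of $X\subset2B$ have loss at most $T$, and let it be scaled so that $\max_{\|x\|=3}\operatorname{pen}(x)=1$. Then*
$$(D/\Lambda)^T\le\operatorname{pen}(x)\le D\qquad\text{for }0<D\le1, \tag{3}$$
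*and $\operatorname{pen}(x)\ge\Lambda^{-T}$ for $D\ge1$.*

**Proof.** By convexity, $\operatorname{pen}\le1$ on $3B$. The upper bound follows from $x=(1-D)p+D(p+u)$.

By (1), $\|\nabla\ln\operatorname{pen}\|\le T/\operatorname{dist}(\cdot,X)$. Move from $x$ along the ray $p+su$ to the sphere of radius 3, which is reached at some $s\le5$. Then follow an arc of length at most $3\pi$ on this sphere to a point where $\operatorname{pen}=1$. The distance to $X$ equals $s$ on the ray and is at least 1 on the arc. Integration gives
$$-\ln\operatorname{pen}(x)\le T\bigl(\ln(5/D)+3\pi\bigr).$$
The last assertion holds because $\operatorname{pen}(p+su)$ is nondecreasing for $s\ge0$. □

Near a ball, however, rapid decay is unavoidable.

**Lemma 3.** *Let a finite system $Ax\le b$ in $\mathbb R^q$, $q\ge2$, hold on the unit ball. If $\|x_0\|=3$ and $0<t<1/26$, then some unit vector $e$ satisfies*
$$\operatorname{pen}((1+3t)e)\le(26t)^{(q+3)/4}\operatorname{pen}(x_0).$$

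**Proof.** Let $U$ be the cap of unit vectors making an angle at most $\pi/6$ with $x_0$. Put $\varphi=\arccos(1/(1+3t))<\pi/6$.

Every row $a^\top x\le\beta$ has $\beta\ge\|a\|$. Its violation at $(1+3t)e$ is therefore at most $3t\|a\|$, and is positive only if the angle between $a$ and $e$ is less than $\varphi$.

Consider the rows violated for some $e\in U$. Each has $\beta<(1+3t)\|a\|$, and $a$ makes an angle at most $\pi/3$ with $x_0$. Thus
$$a^\top x_0-\beta\ge(1/2-3t)\|a\|\ge\|a\|/3.$$
The sum of $\|a\|^2$ over these rows is consequently at most $9\operatorname{pen}^2(x_0)$.

Since $3s/\pi\le\sin s\le s$ on $[0,\pi/6]$ and $\varphi^2\le\tan^2\varphi=6t+9t^2$, the fraction of $U$ on which a given row is violated is at most
$$\frac{\int_0^\varphi\sin^{q-2}s\,ds}{\int_0^{\pi/6}\sin^{q-2}s\,ds}\le(2\varphi)^{q-1}\le(26t)^{(q-1)/2}.$$
Hence the mean of $\operatorname{pen}^2((1+3t)e)$ over $U$ is at most $81t^2(26t)^{(q-1)/2}\operatorname{pen}^2(x_0)$. This gives the assertion. □

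We will also flatten polytopes. Let $P\subset\mathbb R^q\times\mathbb R^{n-q}$ be a polytope whose points $(\xi,\zeta)$ satisfy $\|\zeta\|\le1$, and let $Q$ be its projection onto $\mathbb R^q$. For $0<\omega\le1$, the polytope
$$P_\omega=\{(\xi,\omega\zeta):(\xi,\zeta)\in P\}$$
has as many facets as $P$, and
$$\operatorname{dist}(\xi,Q)\le\operatorname{dist}((\xi,0),P_\omega)\le\operatorname{dist}(\xi,Q)+\omega. \tag{4}$$
In particular, if $a^\top x\le\beta$ holds on $P_\omega$, then the *relaxed row* $a^\top x\le\beta+\omega\|a\|$ holds on $Q\times\{0\}$.

## 3. THE THICKNESS OF THE SEPARATING SLAB

In the first lower bound, the two descriptions may be different and may be chosen jointly.

**Theorem 1.** *For every $n\ge2$ and $\varepsilon>0$, there is a polytope $X\subset\mathbb R^n$ with the following property. For any two descriptions $A_1x\le b_1$ and $A_2x\le b_2$ of $X$, there is a vector $v$ such that $X\cap(X+v)=\emptyset$ and the slab obtained from $A_1x\le b_1$, $A_2(x-v)\le b_2$ satisfies*
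$$\operatorname{dist}(X,X+v)\ge\left(\frac{n+3}{4}-\varepsilon\right)d.$$

**Proof.** For a small $t>0$, take a polytope $X=-X$ with $B\subset X\subset(1+t)B$. Since $X-X=2X$, the system
$$A_1x\le b_1,\qquad A_2(x-2w)\le b_2 \tag{5}$$
is an extended description of $X$ in the variable $w$, with additional variables $x$. For $v=2w$, formulas (1) and (2) give $\delta(w)=d/2$, while $\operatorname{dist}(w,X)=\operatorname{dist}(X,X+v)/2$. Hence the loss $T$ of (5) is the supremum of the ratio in question. We may assume that $T$ is finite, and we scale (5) as in Lemma 2.

Take $\|w\|=3$. For some $x$,
$$\operatorname{pen}_1^2(x)+\operatorname{pen}_2^2(x-2w)\le1.$$
One of the points $x$ and $x-2w$ has norm at least 3. Both residuals are convex and vanish at the origin. Therefore $\operatorname{pen}_i(x_0)\le1$ for some $i$ and some $x_0$ of norm 3. Lemma 3 provides a unit vector $e$ with
$$\operatorname{pen}_i((1+3t)e)\le(26t)^{(n+3)/4}.$$

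If $i=1$, put $x=(1+3t)e$ and $w=(1+3t/2)e$. If $i=2$, put $x=-e$ and $w=-(1+3t/2)e$. In both cases, the other subsystem of (5) is satisfied, and $t/2\le\operatorname{dist}(w,X)\le1$. By (3),
$$\left(\frac{t}{2\Lambda}\right)^T\le(26t)^{(n+3)/4},\qquad\text{so}\qquad T\ge\frac{n+3}{4}\cdot\frac{\ln(1/(26t))}{\ln(2\Lambda/t)}.$$
The last bound does not depend on the descriptions and tends to $(n+3)/4$ as $t\to0$. □

This polytope has many facets. A linear loss also occurs with few.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, some polytope in $\mathbb R^n$ with at most $3n$ facets has loss at least $cn$ in every description.*

**Proof.** Fix an absolute constant $t\in(0,1/26)$ such that
$$(26t)^{1/4}<(2t/\Lambda)^{1/5}. \tag{6}$$
By [11], there is an absolute constant $C$ such that, for every $q$, some system with at most $Cq$ inequalities and at most $Cq$ variables has a projection onto $\mathbb R^q$ lying between the balls of radii $1$ and $1+t/2$ centered at the origin.

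Put $q=\lfloor n/C\rfloor$. Since always $\theta\ge1$, we may assume that $q\ge2$. Add dummy variables to reach dimension $n$, impose sufficiently wide two-sided bounds on all variables, and increase all right-hand sides slightly. We obtain a polytope $P$ with at most $3n$ facets whose projection $Q$ lies between the balls of radii $1$ and $1+t$. Rescale the remaining coordinates so that $\|\zeta\|\le1$. Then $P_\omega\subset2B$.

Suppose that $P_\omega$ has a description with loss at most $q/5$, scaled as in Lemma 2. Only rows with $\beta\le2\|a\|$ can be violated in $2B$. Each such row is violated by at least $\|a\|/2$ on a fixed fraction of the sphere of radius 3. Averaging over this sphere gives $\sum\|a\|^2\le C_n^2$ for these rows.

Relax these rows, restrict them to $\mathbb R^q\times\{0\}$, and apply Lemma 3. Relaxation decreases their residual by at most $C_n\omega$. We obtain a point $x=((1+3t)e,0)$ with
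$$\operatorname{pen}(x)\le(26t)^{q/4}+C_n\omega.$$
On the other hand, (4) and Lemma 2 give $\operatorname{pen}(x)\ge(2t/\Lambda)^{q/5}$. This contradicts (6) once $\omega$ is small in terms of $n$. □

## 4. DESCRIPTIONS WITH LINEAR LOSS

We now show that Theorem 1 is sharp within a factor of two. Fix a polytope $X$ with facet inequalities $a_i^\top x\le\beta_i$, where $\|a_i\|=1$. In this section, positive constants $c,C$ depend only on $X$ and may change from line to line.

Let $h(a)=\max_{x'\in X}a^\top x'$. For a nonempty proper face $G$, let $K_G$ be its normal cone, generated by the normals of the facets containing $G$. It has dimension $n-\dim G$, and $h$ is linear on it.

Fix $x\notin X$ and put
$$r(a)=\frac{a^\top x-h(a)}{D},\qquad s_i=\frac{\beta_i-a_i^\top p}{D}\ge0.$$
The function $r$ is concave and positively homogeneous. Moreover,
$$r(a)\le\|a\|,\qquad r(u)=1,\qquad -1-s_i\le r(a_i)\le1-s_i. \tag{7}$$
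For a closed convex cone $K$ of dimension $q$, let $\sigma_K$ be the $(q-1)$-dimensional surface measure on its unit vectors (the counting measure if $q=1$). Put $J_j(K)=\int r_+^j\,d\sigma_K$. In polar coordinates,
$$I_j(K):=\int_K r_+^j(a)e^{-\|a\|}\,da=(q+j-1)!\,J_j(K),\qquad j=1,2. \tag{8}$$

**Lemma 4.** *If $u\in K$, then $J_1(K)\le\frac{q+1}{2}J_2(K)$.*

**Proof.** For $s>0$, we have $K+su\subset K$, $r(a+su)\ge r(a)+s$, and $\|a+su\|\le\|a\|+s$. Hence $I_2\ge e^{-s}(I_2+2sI_1)$. Letting $s\to0$ gives $I_2\ge2I_1$, and it remains to use (8). □

The cones that do not contain $u$ are controlled by cones of higher dimension.

**Lemma 5.** *If $F$ is the smallest face containing $p$, then $J_2(K_F)\ge c$. If $G$ is a proper face with $\dim G\ge1$ and $u\notin K_G$, then some face $H$ satisfies*
$$\dim H<\dim G,\qquad J_1(K_G)\le CJ_2(K_H).$$

**Proof.** Let $l\ge1$ be the codimension of $F$. Construct faces $F=F_l\supset F_{l+1}\supset\dots\supset F_n$ by taking for $F_{j+1}$ a facet of $F_j$ nearest to $p$. Put $\Delta_j=\operatorname{dist}(p,F_j)/D$. Then $\Delta_l=0$, and $u\in K_{F_j}$ for all $j\ge l$.

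We first show that, for $l\le j<n$,
$$\Delta_{j+1}\le Cs_i\quad\text{if facet }i\text{ does not contain }F_j. \tag{9}$$
The distance from $x'\in F_j$ to the relative boundary of $F_j$ is at most $C(\beta_i-a_i^\top x')$. Indeed, if this slack is constant on $F_j$, it is positive, and $F_j$ is bounded. Otherwise, it decreases at a fixed rate along some direction parallel to $F_j$, and the relative boundary is reached before it becomes negative. Taking for $x'$ the point of $F_j$ nearest to $p$, we get
$$\Delta_{j+1}\le\Delta_j+C(s_i+\Delta_j).$$
Facet $i$ contains none of $F_l,\dots,F_j$, so (9) follows by induction.

Next we prove that
$$J_2(K_{F_j})\ge c\prod_{\nu=l+1}^j(1+\Delta_\nu)^{-1},\qquad l\le j\le n. \tag{10}$$
Choose $l$ linearly independent normals of facets containing $F$. For these, $s_i=0$. For each $\nu=l+1,\dots,j$, add the normal of a facet containing $F_\nu$ but not $F_{\nu-1}$. It has $s_i\le\Delta_\nu$. It is independent of the preceding normals because, unlike them, it is not orthogonal to $F_{\nu-1}$.

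With these $j$ normals, form the parallelepiped
$$a=u+\sum\tau_ia_i,\qquad 0\le\tau_i\le\frac1{2n(1+s_i)}.$$
It lies in $K_{F_j}$, and (7) gives $r(a)\ge1/2$ and $\|a\|\le3/2$ on it. Its volume is at least $c\prod(1+s_i)^{-1}$. Together with (8), this proves (10). The case $j=l$ is the first assertion.

Now let $q=\dim K_G<n$. The cone $K_G$ is a finite union of cones $K$, each generated by $q$ independent normals of facets containing $G$. Number the generators of one such cone so that $s_1\le\dots\le s_q$. For $a=\sum\tau_ia_i\in K$, linearity gives $r(a)\le\sum\tau_i(1-s_i)$. Thus $r(a)>0$ implies
$$\sum\tau_i(1+s_i)\le2\sum\tau_i\le C\|a\|.$$
Since $r_+(a)e^{-\|a\|}\le e^{-\|a\|/2}$, integration in $\tau$ yields
$$J_1(K)\le C\prod_{i=1}^q(1+s_i)^{-1}. \tag{11}$$

For $l\le j\le q$, the intersection $K_G\cap K_{F_j}$ is a face of $K_{F_j}$ that misses $u$, so its dimension is less than $j$. Hence one of $a_1,\dots,a_j$ lies outside $K_{F_j}$, and (9) gives $\Delta_{j+1}\le Cs_j$. The right-hand side of (11) is therefore at most
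$$C\prod_{\nu=l+1}^{q+1}(1+\Delta_\nu)^{-1},$$
where an empty product equals 1. By (10), we may take $H=F_{\max\{l,q+1\}}$. □

**Theorem 3.** *For every $\varepsilon>0$, every polytope in $\mathbb R^n$ has a description with loss at most $(n+1)/2+\varepsilon$. Any two disjoint polytopes so described, in any position, satisfy*
$$\operatorname{dist}(X_1,X_2)\le\left(\frac{n+1}{2}+\varepsilon\right)d.$$

**Proof.** For $0<\eta<1$, consider the measure
$$\mu=\sum_G\eta^{\dim G}\sigma_{K_G},$$
where $G$ runs over the nonempty proper faces. The terms corresponding to vertices add up to the surface measure of the whole sphere. Apply Lemma 4 to their sum, with $K=\mathbb R^n$, and to each other term with $u\in K_G$. By Lemma 5, each remaining term satisfies
$$\eta^{\dim G}J_1(K_G)\le C\eta\,\eta^{\dim H}J_2(K_H)\le C\eta\int r_+^2\,d\mu.$$
Thus, for all $x\notin X$,
$$\int r_+\,d\mu\le\left(\frac{n+1}{2}+C\eta\right)\int r_+^2\,d\mu,\qquad\int r_+^2\,d\mu\ge c\eta^{n-1}. \tag{12}$$
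Fix $\eta$ so that $C\eta\le\varepsilon/2$.

Each set $\{a:r(a)>\tau\}$ is an intersection of open half-spaces, one for each vertex of $X$. As $x$ and $\tau$ vary, these sets form a class of finite VC dimension. By the Vapnik–Chervonenkis theorem [17], empirical measures converge uniformly on this class. Hence, for every $\gamma>0$, some finitely supported measure $\mu'$ on the unit sphere differs from $\mu$ by at most $\gamma$ on each of these sets.

Since $0\le r_+\le1$ on the sphere, both integrals in (12) change by at most $\gamma$. For sufficiently small $\gamma$ and all $x\notin X$, it follows that
$$\int r_+\,d\mu'\le\left(\frac{n+1}{2}+\varepsilon\right)\int r_+^2\,d\mu',\qquad\int r_+^2\,d\mu'>0. \tag{13}$$

For every atom $a$ of $\mu'$, of mass $w_a$, take the inequality $\sqrt{w_a}\,(a^\top x-h(a))\le0$. These inequalities hold on $X$, and by (13) every point outside $X$ violates one of them. For this description,
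$$\|z\|^2=D^2\int r_+^2\,d\mu',\qquad\|A^\top z\|\le D\int r_+\,d\mu'.$$
Now use (1), (13), and Lemma 1. □

The proof gives no bound on the number of inequalities. We show next that this number must sometimes be exponential, even if a much larger loss is accepted.

## 5. THE NUMBER OF INEQUALITIES AND VARIABLES

For $m\ge n+1$, let $V(m,n)$ be the largest number of vertices of a planar projection of a polytope in $\mathbb R^n$ with at most $m$ facets. It is known that
$$V(2n,n)\ge2^n,\qquad V(m,n)\ge c_nm^{\lfloor n/2\rfloor}. \tag{14}$$
The first bound is provided by the Goldfarb and Klee–Minty cubes [9, 10]. The second is due to Amenta and Ziegler [9].

Let $M(N,q)$ be the largest number of vertices of a polyhedron given by at most $N$ inequalities in at most $q$ variables. By the upper bound theorem [18], a polytope in $\mathbb R^q$ with $N$ facets has at most $C_qN^{\lfloor q/2\rfloor}$ faces. A bound of the same form holds for $M(N,q)$, since one more inequality makes a pointed polyhedron bounded without removing its vertices. Also, $M(N,2)=N$ for $N\ge3$.

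**Theorem 4.** *For all $m\ge n+1$ and $T\ge1$, there is a polytope in $\mathbb R^n$ with at most $m$ facets such that every extended description with $N$ inequalities, $k$ additional variables, and loss at most $T$ satisfies*
$$M(N,k+2)\ge V(m,n).$$
*In particular,*
$$N\ge c_{n,k}\,m^{\lfloor n/2\rfloor/(\lfloor k/2\rfloor+1)}, \tag{15}$$
*and $N\ge2^n$ if $m=2n$ and $k=0$.*

**Proof.** After an affine change of coordinates, there is a polytope $P\subset B$ with at most $m$ facets whose projection $Q$ onto the first two coordinates has $V=V(m,n)$ vertices. We show that $P_\omega$ has the required property for small $\omega$.

If $N\ge V$, there is nothing to prove. Otherwise, scale the extended description as in Lemma 2. Consider the polyhedron
$$R=\{(\xi,y)\in\mathbb R^2\times\mathbb R^k:A(\xi,0)+Ey\le b+\omega\mathbf 1\},$$
where $\mathbf 1$ is the vector of ones, and let $Q'$ be its projection onto $\mathbb R^2$.

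For $\xi\in Q$, relations (3) and (4) give $\operatorname{pen}(\xi,0)\le\omega$. Hence $Q\subset Q'$. For $\xi\in Q'$, we have $\operatorname{pen}(\xi,0)\le\omega\sqrt V$. Lemma 2 and (4) then give
$$\operatorname{dist}(\xi,Q)\le\Lambda(\omega\sqrt V)^{1/T}$$
as soon as the right-hand side is less than 1. Thus $Q'$ is a polygon that tends to $Q$ as $\omega\to0$, uniformly over the systems under consideration.

For each vertex of $Q$, fix a linear function maximized on $Q$ only at that vertex. For small $\omega$, its maximizers on $Q'$ are close to that vertex. Therefore $Q'$ has at least $V$ vertices.

Since $Q'$ is bounded, the lineality space of $R$ projects to zero. Intersecting $R$ with the orthogonal complement of this space gives a pointed polyhedron with the same projection, defined by $N$ inequalities in at most $k+2$ variables. The preimage of each vertex of $Q'$ is a nonempty face and contains a vertex. Hence $M(N,k+2)\ge V$. The remaining assertions follow from (14). □

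**Theorem 5.** *Let $X\subset\mathbb R^n$ be a polytope with $m$ facets, and let $\varepsilon>0$. Then $X$ has an extended description of each of the following kinds:*

(i) *$k=0$, $N\le C_nm^{\lfloor n/2\rfloor}$, and $\theta\le2\sqrt N$;*

(ii) *$k=1$, $N\le C_{n,\varepsilon}m^{\lfloor n/2\rfloor}$, and $\theta\le1+\varepsilon$;*

(iii) *$k=n$, $N=m+2n$, and $\theta\le1+\varepsilon$.*

**Proof.** For $0<\gamma\le1$, choose a $\gamma$-net of at most $(3/\gamma)^n$ points among the unit vectors of each normal cone. Let $\mathcal A$ be the union of these nets. For $x\notin X$, the net of the normal cone at $p$ contains a vector within $\gamma$ of $u$. Hence
$$\max_{a\in\mathcal A}\,(a^\top x-h(a))\ge(1-\gamma^2/2)D. \tag{16}$$

For (i), take $\gamma=1$ and the inequalities $a^\top x\le h(a)$, $a\in\mathcal A$. Then
$$\operatorname{pen}(x)\ge D/2,\qquad\|A\|\le\sqrt N, \tag{17}$$
and it remains to note that $\delta(x)\ge\operatorname{pen}(x)/\|A\|$.

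For (ii) and (iii), it suffices by (1) to obtain a 1-Lipschitz residual with $D\le(1+\varepsilon)\operatorname{pen}(x)$. In case (ii), take
$$y\le0,\qquad L(a^\top x-h(a)-y)\le0,\quad a\in\mathcal A.$$
When $x$ is replaced by $x'$, increasing $y$ by $\|x-x'\|$ shows that the residual is 1-Lipschitz. The left-hand side of (16) is at most $(1+1/L)\operatorname{pen}(x)$. Choose $\gamma$ small and $L$ large.

In case (iii), let $A_0x\le b_0$ be the facet system, and take
$$x-y\le0,\qquad y-x\le0,\qquad L(A_0y-b_0)\le0.$$
Its residual is again 1-Lipschitz. By Hoffman's inequality [5], there is a constant $H$ such that $\operatorname{dist}(y,X)\le H\|(A_0y-b_0)_+\|$ for all $y$. Hence $D\le(1+H/L)\operatorname{pen}(x)$, and we choose $L\ge H/\varepsilon$. □

Thus, for fixed $n$, bound (15) has the correct order when $k=0$ or $k=1$. If $N=O(m)$ and the loss is bounded by any function of $m$ and $n$, then (15) forces $k\ge2\lfloor n/2\rfloor-2\ge n-3$. By (iii), $k=n$ is enough.

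## 6. HOFFMAN'S INEQUALITY

For a description of $X$, define the normalized Hoffman constant
$$\kappa=\|A\|\sup_{x\notin X}\frac{\operatorname{dist}(x,X)}{\operatorname{pen}(x)}.$$
Take its infimum over all descriptions of $X$. Let $\kappa(m,n)$ be the supremum of this infimum over polytopes in $\mathbb R^n$ with at most $m$ facets. For consistent systems of equations, the corresponding quantity is 1.

**Theorem 6.** *For $m\ge n+1$,*
$$\sqrt{V(m,n)/2}\le\kappa(m,n)\le C_nm^{\lfloor n/2\rfloor/2}.$$
*Hence $\kappa(m,n)$ has order $m^{\lfloor n/2\rfloor/2}$ for fixed $n$, and $\kappa(2n,n)\ge2^{(n-1)/2}$.*

**Proof.** The upper bound follows from (17).

For the lower bound, take $P$, $Q$, and $V$ as in the proof of Theorem 4. Move the midpoint of each edge of $Q$ outward along its normal by a distance $t$. This gives points $x_1,\dots,x_V\in\mathbb R^2\times\{0\}$. For $t=0$, each point $(x_i+x_j)/2$ with $i\ne j$ lies in the relative interior of $Q\times\{0\}$. Fix $t>0$ so small that this remains true.

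Take any description of $P_\omega$, scaled so that $\|A\|=1$, and relax its rows. A relaxed row holds on $Q\times\{0\}$, so it is violated at no more than one of the points $x_i$. Its violation there is at most $t\|a'\|$, where $a'$ consists of the first two entries of $a$. Summing over the rows, we have
$$\sum\|a'\|^2\le2,\qquad\sum\|a\|^2\le n.$$
By the first inequality, the relaxed residual is at most $t\sqrt{2/V}$ at some $x_i$. By the second,
$$\operatorname{pen}(x_i)\le t\sqrt{2/V}+\omega\sqrt n.$$
Since $\operatorname{dist}(x_i,P_\omega)\ge t$, every description satisfies $1/\kappa\le\sqrt{2/V}+\omega\sqrt n/t$. Let $\omega\to0$ and use (14). □

Theorems 2, 4, and 6 concern the given Euclidean metric. A linear change of variables can undo the flattening, but it also changes the distances being estimated.

By Theorem 6, no normalized linear error bound is uniform in the number of facets. A uniform bound does exist with a smaller exponent, which can be found exactly.

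**Theorem 7.** *Every polytope $X\subset B\subset\mathbb R^n$ has a description with $\|A\|\le1$ such that*
$$\operatorname{dist}(x,X)\le120\,[\operatorname{pen}(x)]^{4/(n+3)}\qquad\text{whenever }\operatorname{dist}(x,X)\le1. \tag{18}$$
*This assertion fails for every larger exponent, even if 120 is replaced by a constant depending on $n$.*

**Proof.** For $\|y\|=2$, let $p(y)$ be the projection of $y$ onto $X$, and put $\nu(y)=(y-p(y))/\|y-p(y)\|$. The maps $p(y)$ and $y-p(y)$ are 1-Lipschitz. Since $\|y-p(y)\|\ge1$, so is $\nu(y)$. The inequality
$$\nu(y)^\top(x-p(y))\le0 \tag{19}$$
holds on $X$.

Let $x=p+Du$ with $0<D\le1$, and let $y_0$ be the point where the ray $p+su$, $s\ge0$, meets the sphere of radius 2. Then $p(y_0)=p$ and $\nu(y_0)=u$. Put $\rho=\sqrt{D/3}$. Since $u^\top(p-p(y))\ge0$, for $\|y-y_0\|\le\rho$ we have
$$\nu(y)^\top(x-p(y))\ge D\,\nu(y)^\top u+(\nu(y)-u)^\top(p-p(y))\ge D(1-\rho^2/2)-\rho^2\ge D/2.$$
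These points $y$ include a cap of angular radius $\rho/2$. Its relative area is at least $(\rho/(2\pi))^{n-1}$, because $\sin\lambda s\ge\lambda\sin s$ for $\lambda\in[0,1]$ and $s\in[0,\pi]$. The mean squared violation of (19) over the sphere is therefore at least
$$\frac{D^2}{4}\left(\frac D{120}\right)^{(n-1)/2}=3600\left(\frac D{120}\right)^{(n+3)/2}. \tag{20}$$

Start with any description $A_0x\le b_0$ such that $\|A_0\|^2\le1/2$. By Hoffman's inequality, it satisfies (18) for $D\le D_0$ with some $D_0>0$. On the compact set $D_0\le D\le1$, the mean in (20) is approximated uniformly by Riemann sums. Append the rows (19) of a sufficiently fine sum, each multiplied by the square root of half its weight. The resulting description has $\|A\|^2\le1/2+1/2$ and satisfies (18).

For the last assertion, choose $X$ with $B\subset2X\subset(1+t)B$. If $Ax\le b$ describes $X$ and $\|A\|\le1$, then the residual of $Ax\le2b$ is at most 2 on the sphere of radius 3. Lemma 3, applied to this system, gives a point $x=(1+3t)e/2$ with
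$$t\le\operatorname{dist}(x,X)\le1,\qquad\operatorname{pen}(x)\le(26t)^{(n+3)/4}.$$
A bound with exponent $\alpha$ would imply $t\le C_n(26t)^{\alpha(n+3)/4}$ for all small $t$. Hence $\alpha\le4/(n+3)$. □

## REFERENCES

1. Golikov, A.I. and Evtushenko, Yu.G., Theorems of the Alternative and Their Applications in Numerical Methods, *Comput. Math. Math. Phys.*, 2003, vol. 43, no. 3, pp. 338–358.
2. Eremin, I.I., *Teoriya lineinoi optimizatsii* (Linear Optimization Theory), Yekaterinburg: Ural. Otd. Ross. Akad. Nauk, 1998.
3. Golikov, A.I., Evtushenko, Yu.G., and Ketabchi, S., On Families of Hyperplanes That Separate Polyhedra, *Zh. Vychisl. Mat. Mat. Fiz.*, 2005, vol. 45, no. 2, pp. 238–253.
4. Ketabchi, S., Moosaei, H., Guarracino, M.R., and Hladík, M., Separating Two Polyhedra Utilizing Alternative Theorems and Penalty Function, *Learning and Intelligent Optimization*, Cham: Springer, 2022, pp. 27–39.
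5. Hoffman, A.J., On Approximate Solutions of Systems of Linear Inequalities, *J. Res. Nat. Bur. Standards*, 1952, vol. 49, pp. 263–265.
6. Peña, J., Vera, J., and Zuluaga, L., New Characterizations of Hoffman Constants for Systems of Linear Constraints, *Math. Program.*, 2021, vol. 187, pp. 79–109.
7. Dadush, D., Huiberts, S., Natura, B., and Végh, L.A., A Scaling-Invariant Algorithm for Linear Programming Whose Running Time Depends Only on the Constraint Matrix, *Math. Program.*, 2024, vol. 204, pp. 135–206.
8. Bondar, J. and Vavasis, S.A., On the Exponential Circuit Imbalance of the Ben-Tal Nemirovski Approximation, 2026, arXiv:2608.12550.
9. Amenta, N. and Ziegler, G.M., Deformed Products and Maximal Shadows of Polytopes, *Contemp. Math.*, 1999, vol. 223, pp. 57–90.
10. Gärtner, B., Helbling, C., Ota, Y., and Takahashi, T., Large Shadows from Sparse Inequalities, 2013, arXiv:1308.2495.
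11. Ben-Tal, A. and Nemirovski, A., On Polyhedral Approximations of the Second-Order Cone, *Math. Oper. Res.*, 2001, vol. 26, no. 2, pp. 193–205.
12. Dudley, R.M., Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *J. Approx. Theory*, 1974, vol. 10, pp. 227–236.
13. Bronshtein, E.M. and Ivanov, L.D., The Approximation of Convex Sets by Polyhedra, *Siberian Math. J.*, 1975, vol. 16, no. 5, pp. 852–853.
14. Naszódi, M., Nazarov, F., and Ryabogin, D., Fine Approximation of Convex Bodies by Polytopes, 2017, arXiv:1705.01867.
15. Berwald, L., Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen, *Acta Math.*, 1947, vol. 79, pp. 17–37.
16. Nesterov, Yu. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, Philadelphia: SIAM, 1994.
17. Vapnik, V.N. and Chervonenkis, A.Ya., On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities, *Theory Probab. Appl.*, 1971, vol. 16, no. 2, pp. 264–280.
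18. McMullen, P., The Maximum Numbers of Faces of a Convex Polytope, *Mathematika*, 1970, vol. 17, pp. 179–184.
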